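# Synthetic Control Without Valid Donors: Staggered Spillovers and Arbitrary Latent Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

Synthetic control (SC) estimates a counterfactual from donor units, and those donors are often exposed to the intervention under study. Most remedies search for the donors that escaped. What can be done if none did? We show that the counterfactual can still be recovered when spillovers arrive at different, unknown times. We work in a linear factor model with known, well-conditioned loadings and independent $\sigma$-sub-Gaussian errors. The latent path and the sizes of the spillovers are arbitrary. Suppose that each of $N$ donors shifts at most once, and that at most a fraction $\rho$ shift in any one period, where $12\log N/N\le\rho\le N^{-1/6}$. Our main Theorem states that, over any horizon $T\ge2/\rho$ with $\log T$ small relative to $N$, the minimax error for the average counterfactual is $\sigma\sqrt\rho\,N^{-1/6}$, up to logarithmic factors. For donors with a bounded number of short transitions of arbitrary shape, we prove an upper bound that depends on the horizon only through logarithms. When the lags are spread over the horizon and the pool is large, it yields the same limit distribution for the effect estimate as if the latents were observed. We also find the minimax rate for single shifts with unrestricted timing and forecastable latents.

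## 1 Introduction

An SC model imputes the untreated outcome of a target unit from donors that share its latent drivers (Abadie and Gardeazabal, 2003; Abadie et al., 2010). Its appeal is that those latents may behave arbitrarily after the intervention. In exchange, the donors must be *valid*, meaning that the intervention has no effect on them.

O'Riordan and Gilligan-Lee (2024) asked how validity can be judged from data when the pool is large and mostly invalid. They model a spillover as a shift in a donor's error distribution, and flag donors that depart from their forecast at the time of the intervention. They point out two difficulties. First, a shift in the latents can look like a spillover. Second, a spillover may arrive late. Averaging over time helps with the second difficulty but aggravates the first.

Behind both lies a more basic question. If the latents can move arbitrarily, and every donor can be affected at an unknown lag, is there anything left to estimate? One can estimate each period's latent increment robustly, using the donors that do not shift in that period. But each step then carries a small bias, and the biases add up. Spillovers too small to detect in any single donor can imitate a trend in the latents.

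We show that the lags supply the missing information. A donor that shifts in one time window does not shift in another, whereas a latent movement affects the donors in every window where it occurs. This difference shows up in products of increments across windows, even when no individual spillover can be detected. Testing such products stops the biases from adding up. No model for the latents or for the distribution of the lags is needed.

The paper makes five contributions, all within the model of Section 3.1:

1. For single shifts and loadings in general position, we give a condition on the lags that identifies the whole latent path with no valid donor (Theorem 3.1).
2. We determine the minimax rate, up to logarithms, for single shifts with adversarial but staggered lags and arbitrary latents (Theorem 3.2).
3. We bound the error when each donor has several short, staggered transitions of arbitrary shape (Theorem 3.3).
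4. For single shifts and forecastable latents, we remove the staggering condition, and find the minimax rate and a time-averaging window that attains it (Theorem 3.4).
5. We give conditions for oracle inference on the treatment effect with estimated loadings (Corollary 3.5).

## 2 Related work

**Spillovers in Synthetic Controls.** Cao and Dowd (2019), Di Stefano and Mellace (2024) and Sakaguchi and Tagawa (2024) rely on a specified spillover structure or a known set of affected units. The closest point-identification result is that of He et al. (2024), who treat spillovers as outliers in a factor regression. They require a majority of valid donors or, in large pools, that all but a vanishing fraction have spillovers that vanish on average. Wei (2026) allows every donor to be affected. He obtains partial identification, and shows that donor comparisons alone leave a common shift undetermined. Celli et al. (2026) contrast control-based and forecast-based counterfactuals under interference.

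We obtain point identification and optimal rates with every donor affected by an arbitrary amount. The price is a restriction on the time profile of the spillovers, which He et al. do not impose, so neither set of assumptions contains the other.

**Breaks in Panels.** Common break dates are studied by Bai (2010), among others. Station-specific breaks around a shared signal are the subject of climate homogenisation (Caussinus and Mestre, 2004; Menne and Williams, 2009), where breaks are first detected and then corrected. Our guarantees cover breaks that cannot be detected. For a single cross-section with a minority of shifted Gaussian means, Kotekal and Gao (2024) show that a constant contaminated fraction permits only logarithmic rates. Time structure is what makes polynomial rates possible here.

**Moment Methods.** Rates governed by the first informative moment are familiar from finite mixtures (Heinrich and Kahn, 2018) and multi-reference alignment (Perry et al., 2019; Bandeira et al., 2020). Our lower bound uses the $\chi^2$ calculation from the latter literature. The counting argument for Theorem 3.1 is in the spirit of uniqueness proofs for sparse representations (Donoho and Elad, 2003).

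## 3 Methods

### 3.1 Synthetic Control Model With Lagged Spillovers

We use the linear case of the structural causal model of Zeitler et al. (2023), and condition on the latents and the spillovers.

**Definition 3.1 (Model).** For post-intervention periods $t=1,\dots,T$ and donors $i=1,\dots,N$,
$$x_i^t=\lambda_i^\top u^t+s_i^t+\epsilon_i^t,\qquad y^t=\lambda_0^\top u^t+\tau^t+\epsilon_y^t .$$
The latents $u^t\in\mathbb R^M$, spillovers $s_i^t$ and effects $\tau^t$ are unknown and deterministic. The errors are independent and centred, with $\mathbb E e^{z\epsilon}\le e^{\sigma^2z^2/2}$ for all real $z$. Their laws are unknown and may vary with $i$ and $t$. The loadings are known, with $\|\lambda_0\|=1$, $\|\lambda_i\|\le1$ and $N^{-1}\sum_{i\ge1}\lambda_i\lambda_i^\top\succeq\kappa I$ for some $\kappa>0$.

Section 3.4 allows estimated loadings. For $t\le0$ we set $x,u,s,\epsilon$ to zero by convention.

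**Definition 3.2 (Transitions).** The spillovers have *type $(K,w)$* if each donor has at most $K$ intervals, called transitions, of at most $w$ periods each, outside which $s_i^t=s_i^{t-1}$. The first period of a transition is its *onset*. The spillovers are *$\rho$-staggered* if no period is the onset of more than $\rho N$ transitions.

Inside a transition the spillover is unrestricted. Type $(1,1)$ is a *single shift*, $s_i^t=\omega_i\mathbf 1\{t\ge L_i\}$, with unknown size $\omega_i$ and lag $L_i$. The lags may depend in any way on the sizes, the loadings and the latents.

The estimand is $\theta=T^{-1}\sum_t\lambda_0^\top u^t$. An estimate $\hat\theta$ gives the estimate $\hat\tau=\bar y-\hat\theta$ of the average effect $\bar\tau$.

Put $\Gamma=\log(eNT)$. The constants $C$, $C_0$ and $c_0$ depend only on $(M,\kappa,K)$, and $A\lesssim B$ means $A\le C\Gamma^CB$. Except in Theorem 3.1, we assume $N\ge C_0\log(eT)$. Estimators may use the parameters of the class, such as $\sigma$ and $\rho$.

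We say that the minimax error over a class *has order $r$* if both of the following hold:

- Some estimator satisfies $|\hat\theta-\theta|\lesssim r$ with probability at least $1-1/(NT)$, throughout the class.
- Every estimator has $|\hat\theta-\theta|\ge r/12$ with probability at least $1/3$, for some member of the class with Gaussian errors.

### 3.2 Recovering the Counterfactual From Invalid Donors

#### 3.2.1 Theory

Identification needs very little variation in the lags.

**Theorem 3.1.** *Let the spillovers be single shifts. Suppose that $N\ge3M-2$ and that any $M$ donor loadings are linearly independent. Suppose also that, for any two periods, at least $M$ donors have a non-zero shift in some other observed period. Then the means $\mathbb E x_i^t$ determine $u^1,\dots,u^T$ among all single-shift models.*

With noise, the hard case is that of many small spillovers. Our main result gives their exact cost.

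**Theorem 3.2.** *Let $12\log N/N\le\rho\le N^{-1/6}$ and $T\ge2/\rho$. Over all latent paths and all $\rho$-staggered single shifts, the minimax error has order*
$$\sigma\sqrt\rho\;N^{-1/6}.$$

If the lags are spread across the horizon, so that $\rho=2/T$, the rate is $\sigma T^{-1/2}N^{-1/6}$. For large pools this is smaller than the target's own noise, $\sigma T^{-1/2}$. More generally, within the range of the Theorem, not knowing the spillovers is asymptotically free exactly when $\rho T\ll N^{1/3}$, up to logarithms.

To see why third moments appear, take equal loadings and three disjoint time windows. Let $b_j$ be the pool's mean spillover increment in window $j$, which is the bias of the pool average there. No donor shifts in two windows. The expected cross-sectional central moments of the observed increments are therefore, for large $N$,
$$\mu_{12}=-b_1b_2,\qquad \mu_{123}=2b_1b_2b_3 .$$
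Thus $b_3=-\mu_{123}/(2\mu_{12})$, whatever the latents and the error laws. A cubic signal becomes visible against sampling noise $N^{-1/2}$ once it has size $N^{-1/6}$.

This calculation assumes that the bias is spread over three known windows. The difficulty in Theorem 3.2 is that the latents and lags can concentrate it anywhere, on any time scale and in any latent direction.

Spillovers that build up, overshoot or switch off are covered by the next result.

**Theorem 3.3.** *Let the latent path be arbitrary and the spillovers $\rho$-staggered of type $(K,w)$. For any integer $\ell$ with $w\le\ell\le\min(T,c_0/\rho)$, there is an estimator that satisfies, with probability at least $1-1/(NT)$,*
$$|\hat\theta-\theta|\lesssim\sigma\Big(\rho\sqrt\ell+\frac{N^{-1/(4K+2)}}{\sqrt\ell}\Big).$$

The first term is the bias of *one* robust step of length $\ell$. Chaining such steps would multiply it by $T/\ell$. The proofs are in Appendices A–E.

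#### 3.2.2 Method

Algorithm 1 gives the construction that removes this factor. Precise tolerances are in Appendix C.

> **Algorithm 1: Removing Accumulated Spillover Bias**
>
> **Inputs:** a block length $\ell\ge w$, and pilot estimates, with accuracy $\Delta$, of the latent increments between adjacent blocks.
>
> 1. Average each donor over consecutive blocks of $\ell$ periods.
> 2. Group the donors into cells with similar loadings.
> 3. Consider all latent paths whose increments are within $\Delta$ of the pilots.
> 4. In each cell, average products of $2K+1$ clipped residual increments over separated windows. Reject a path if such an average is large when at least $K+1$ of the residuals are computed from that path.
> 5. Output $\hat\theta$ from any path that remains.

The true path survives because no donor can have transitions in $K+1$ separated windows. Theorem 3.3 uses a robust regression as the pilot. Theorem 3.2 needs the sharper pilot of Appendix D.

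### 3.3 Using Forecasts When Spillovers Arrive Together

If many donors shift in the same period, a forecast can act as the pilot. Let $u^t$ now denote the deviation of the latents from their forecast, and suppose that
$$\|u^t-u^{t'}\|\le a\,|t-t'|^{1/2},\qquad 0\le t,t'\le T.\tag{1}$$
A random walk with sub-Gaussian steps satisfies this with high probability, with $a$ of the order of its step size times $\sqrt{\log(eT)}$.

**Theorem 3.4.** *Let $a>0$ and $T\ge\sigma N^{-1/6}/a$. Over all latent paths satisfying (1) and all single shifts, with no restriction on the lags, the minimax error has order*
$$a+\sqrt{a\sigma}\;N^{-1/12}.$$
*It is attained by averaging over blocks of length $\max\{1,\lfloor\sigma N^{-1/6}/(3a)\rfloor\}$.*

The forecast alone has worst-case error of order $a\sqrt T$. The invalid donors remove that growth. The block length resolves, at the level of rates, the time-averaging trade-off described by O'Riordan and Gilligan-Lee (2024).

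### 3.4 Sensitivity Analysis

In practice the loadings are estimated before the intervention. Call estimates $\hat\lambda_0,\dots,\hat\lambda_N$ *$\gamma$-accurate* if three conditions hold:

- They are independent of the post-intervention errors.
- They satisfy the bounds in Definition 3.1, with $\|\hat\lambda_0\|\le1$.
- For some path $\tilde u$, they satisfy $|\hat\lambda_i^\top\tilde u^t-\lambda_i^\top u^t|\le\gamma$ for all $i$ and $t$.

**Corollary 3.5.** *Fix $\alpha\in(0,1)$, $A\ge1$ and $(M,\kappa,K,\sigma)$, and let $T\to\infty$ with $T^\alpha\le N\le T^A$. Let the spillovers be $(A/T)$-staggered of type $(K,w)$, with $w\le T^{1-\alpha}$. Given $\sigma T^{-1/2-\alpha}$-accurate loadings, there is an estimator with*
$$\sqrt T(\hat\tau-\bar\tau)=T^{-1/2}\sum_t\epsilon_y^t+o_P(1),$$
*uniformly over such latent paths and spillovers.*

If the target's errors are i.i.d., the usual normal interval is therefore asymptotically valid. For orientation, principal components estimate the loadings uniformly at rate $N^{-1/2}+\sqrt{\log N/T_0}$ from $T_0$ pre-intervention periods, under the strong-factor conditions of Fan et al. (2013).

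## 4 Examples

**Undetectable spillovers can matter.** Take one latent, unit loadings and Gaussian errors. Give every donor a shift of $\zeta\sigma/\sqrt T$ at a uniformly random lag. Even if the latent is known, Pinsker's inequality shows that no test based on one donor has power exceeding its size by more than $\zeta/2$. Yet any fixed SC with weights summing to one has bias at least $\zeta\sigma/(2\sqrt T)$ in magnitude. For fixed $\zeta$, this is comparable to the standard error. Corollary 3.5 removes this bias without deciding which donors have shifted.

**Two onset times are not enough.** Let the latent be constant. Half the donors shift by $+1$ in period 1, and the other half by $-1$ in period 2. The same means arise if the latent rises by $1$ in period 1 and falls back in period 2, while the first half shift by $+1$ in period 2 and the second half by $-1$ in period 1. One further donor shifting in period 3 restores identification, by Theorem 3.1.

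## 5 Conclusion

In the model studied here, SC needs neither valid donors nor a model of the latents, provided that spillovers settle and arrive at different times. For single shifts we found the minimax rate, both under staggering and under forecastability.

Three limitations remain. We have no matching lower bound for Theorem 3.3 in general. The constants grow exponentially with the number of latents. Finally, the estimators are defined by systems of constraints, and we have neither shown them to be computationally efficient nor evaluated them on data.

# Appendix

## A Proof of Theorem 3.1

Suppose $(u,s)$ and $(v,r)$ give the same means, and let $d^t$ be the increment of $u-v$ at $t$. Then $\lambda_i^\top d^t$ is the increment of $r_i-s_i$. For each donor, it is therefore non-zero in at most two periods.

If $d^t\ne0$, then $\lambda_i^\top d^t=0$ for at most $M-1$ donors. If $d$ were non-zero in three periods, then, since $N>3(M-1)$, some donor would have $\lambda_i^\top d^t\neq0$ in all three. So $d$ is supported on at most two periods.

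Take a donor whose true, non-zero shift occurs in another period. There $r_i$ and $s_i$ have the same increment, so $r_i=s_i$, and $\lambda_i^\top d^t=0$ for all $t$. There are $M$ such donors, which forces $d=0$. ∎

## B Preliminaries

"With high probability" means with probability at least $1-(NT)^{-4}$. This leaves room for the union bounds below. When an estimator is any solution of some constraints, we take a measurable selection, and zero if there is no solution. We take $c_0$ sufficiently small and $C_0$ sufficiently large.

**Cells.** Put $\kappa_1=\sqrt\kappa/2$, $n_1=2K(2K+1)$ and $\eta=\kappa_1/(100n_1)$. Partition the unit ball into $n_0$ sets of diameter at most $\eta$. Suppose that at least $(1-\kappa/4)N$ donors are *retained*; outside Appendix D, all donors are retained. A *cell* consists of the retained donors with loadings in one of the sets, provided there are at least $c_1N$ of them, where $c_1=\kappa/(4n_0)$. Write $\langle\cdot\rangle$ for the average over a cell.

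> **(A)** For each $d\in\mathbb R^M$ there is a cell on which all $\lambda_i^\top d$ have the same sign and have magnitude at least $\kappa_1\|d\|$.

Indeed, at most $\kappa N/2$ donors lie outside the cells. Some donor in a cell therefore has $(\lambda_i^\top d)^2\ge\kappa\|d\|^2/2$, and (A) follows from the diameter bound.

**Windows.** For a sequence $z$ and an interval $I$, let $z(I)$ be the average of $z$ over $I$. For a pair of intervals $W=(I,J)$, put $z(W)=z(J)-z(I)$. The pair is a *window* if $I$ lies entirely before $J$. Its *hull* is the smallest interval containing both. A donor *touches* $W$ if one of its transitions meets the hull. Otherwise $s_i(W)=0$.

**Clipped residuals.** Fix $\ell\le T$, and consider windows in $[-3T,T]$ whose intervals have length at least $\ell$. Set
$$b=C\sigma\sqrt{\Gamma/\ell},\qquad \xi=\sqrt{\Gamma/N},\qquad \psi_i(W,c)=\psi\big(x_i(W)-\lambda_i^\top c\big),$$
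where $\psi(z)$ is $z/b$ clipped to $[-1,1]$. Our assumption on $N$ makes $\xi$ small. If donor $i$ does not touch $W$, the sub-Gaussian tail bound gives
$$|\mathbb E\,\psi_i(W,u(W))|\le\xi.\tag{2}$$

With high probability, the following hold simultaneously:

- All $|\epsilon_i(W)|\le b/4$.
- For all cells, all $n\le2K+1$ windows and all $c_1,\dots,c_n\in\mathbb R^M$, the average $\langle\prod_j\psi_i(W_j,c_j)\rangle$ is within $C\xi$ of its expectation.

For the second claim, the functions $(z,\lambda)\mapsto\psi(z-\lambda^\top c)$ form a bounded VC-subgraph class. Their products therefore have polynomial uniform covering numbers (van der Vaart and Wellner, 1996, Lemmas 2.6.15 and 2.6.18, Theorem 2.6.7). Symmetrisation, the entropy bound and McDiarmid's inequality, none of which needs identical distributions, give the claim for fixed windows. There are only polynomially many choices of windows.

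On this event, if $\lambda_i^\top(u(W)-c)\ge d\ge0$, then
$$\psi_i(W,c)-\psi_i(W,u(W))\ \ge\ \begin{cases}0&\text{for every donor},\\ \min(d/b,1/2)&\text{if $i$ does not touch $W$.}\end{cases}\tag{3}$$
The same holds with all signs reversed.

**Lemma B.1.** *If at most $fN$ donors touch $W$, where $f\le6c_0$, then the data in $W$ give an estimate $\hat c$ with $\|\hat c-u(W)\|\le Cb(f+\xi)$ with high probability.*

*Proof.* Take any $\hat c$ with $|\langle\psi_i(W,\hat c)\rangle|\le C(f+\xi)$ in every cell. By (2), $u(W)$ is such a vector. Apply (A) to $d=u(W)-\hat c$. At least half of the resulting cell does not touch $W$, so (3) gives
$$\tfrac12\min(\kappa_1\|d\|/b,\,1/2)\le2C(f+\xi)<\tfrac14 .$$
The claim follows. ∎

## C Proof of Theorem 3.3 and Its Consequences

Let $I_0,\dots,I_P$ be consecutive blocks of length $\ell\ge w$, with $I_0$ contained in the periods $t\le0$.

**Lemma C.1.** *Suppose that pilots $p_j$ satisfy $\|p_j-u(I_j)+u(I_{j-1})\|\le\Delta$ for all $j$. There are estimates $v_j$ such that, on this event and the event of Appendix B,*
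$$\max_j\|v_j-u(I_j)\|\le C\big(\Delta+b\,\xi^{1/(2K+1)}\big).$$

*Proof.* We use windows $W=(I_j,I_k)$ and write $v(W)=v_k-v_j$. Call windows *separated* if at least one block lies between any two of their hulls.

Accept a sequence $v$ if $v_0=0$, if $\|v_j-v_{j-1}-p_j\|\le\Delta$ for all $j$, and if
$$\Big|\Big\langle\prod_{j=1}^{2K+1}\psi_i(W_j,c_j)\Big\rangle\Big|\le C\xi\tag{4}$$
for all cells, all separated windows, and all $c_1,\dots,c_{2K+1}$ with $c_j=v(W_j)$ for at least $K+1$ indices.

*The truth is accepted.* A transition meets at most one of the separated hulls. So each donor leaves one of those $K+1$ windows untouched. The factors are independent and bounded by one, so (2) bounds the expectation of the product by $\xi$.

*Any accepted sequence is accurate.* Let $e_j=u(I_j)-v_j$ and $D=\max_j\|e_j\|$. Then $e_0=0$ and $\|e_j-e_{j-1}\|\le2\Delta$. Put $h=\kappa_1D/(2n_1)$. We may assume $h>6\Delta$, since otherwise we are done.

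By (A), there are a cell and a loading $\lambda$ in it such that, up to a sign that plays no role, $\lambda^\top e_j$ reaches $\kappa_1D=2n_1h$. Start a window at block $0$, and end it when $\lambda^\top e_j$ has first risen by $h$. Start the next window two blocks later, and repeat. Each round raises the level by at most $h+6\Delta<2h$, so we obtain $n_1$ separated windows. On each of them, every donor in the cell has
$$\lambda_i^\top e(W)\ge h-2\eta D\ge h/2 .$$

Divide the windows into $2K$ groups of $2K+1$. Each donor touches at most $K$ groups, so some group is untouched by at least half of the cell. For that group, (3) gives
$$\Big\langle\prod_{j=1}^{2K+1}\big[\psi_i(W_j,v(W_j))-\psi_i(W_j,u(W_j))\big]\Big\rangle\ge\tfrac12\min\Big(\frac h{2b},\frac12\Big)^{2K+1}.$$
Expand the product. Every term has at least $K+1$ factors evaluated at $v$, or at least $K+1$ evaluated at $u$. Both sequences satisfy (4), so the left side is at most $C\xi$. As $\xi$ is small, $h\le Cb\,\xi^{1/(2K+1)}$. ∎

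**Proof of Theorem 3.3.** Let the last block end at $T$. Since $u^t=0$ for $t\le0$, we have $\theta=(\ell/T)\sum_j\lambda_0^\top u(I_j)$, and $\ell P/T\le2$. At most $3\rho\ell N$ donors touch a pair of adjacent blocks. Lemma B.1 therefore supplies pilots with $\Delta=Cb(\rho\ell+\xi)$. Apply Lemma C.1. ∎

**Upper bound in Theorem 3.4.** By (1), the pilots $p_j=0$ have accuracy $\Delta=a\sqrt\ell$. Lemma C.1 does not use staggering, and gives error $\lesssim a\sqrt\ell+\sigma N^{-1/6}/\sqrt\ell$. Substitute the stated $\ell$, which is at most $T$. ∎

**Proof of Corollary 3.5.** Condition on the estimated loadings. The model then holds with $(\hat\lambda,\tilde u)$, up to a deterministic perturbation of size at most $\gamma=\sigma T^{-1/2-\alpha}$.

For large $T$ we have $2\gamma\le b/4$. So (3) is unchanged, and (2) holds with $\xi+2\gamma/b$ in place of $\xi$. The concentration bound is unaffected. Lemmas B.1 and C.1 therefore hold with this larger tolerance, which is $\lesssim T^{-\alpha/2}$.

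Take $\ell=\lceil T^{1-\alpha'}\rceil$ with $\alpha'=\alpha/(4K+2)$. Then $w\le\ell$ and $\rho\ell\to0$, and
$$|\hat\theta-\theta|\lesssim\sigma\big(A\sqrt\ell/T+T^{-\alpha'}/\sqrt\ell\big)+\gamma=O(T^{-1/2-\alpha'/2}).$$
Since $\Gamma=O(\log T)$ and $\hat\tau-\bar\tau=\bar\epsilon_y-(\hat\theta-\theta)$, the result follows. ∎

## D Upper Bound in Theorem 3.2

Throughout, the spillovers are $\rho$-staggered single shifts, and $\delta=N^{-1/6}+\rho$. The idea is that a large bias requires the shifts to have a large second moment. That second moment amplifies the third-order signal, by just enough to offset the noise of short windows.

**Lemma D.1.** *Let $\rho\ell\le c_0$. Let $I,J$ be adjacent intervals with lengths in $[\ell,2\ell]$, followed by at least $\ell$ observed periods. Then $u(J)-u(I)$ can be estimated with error $\lesssim\sigma\delta/\sqrt\ell$ with high probability.*

*Proof.* Rescale so that $\sigma/\sqrt\ell=1$. Let $m=\lceil C\Gamma\rceil$, with $C$ fixed in Step 3. If $\ell<8m$, Lemma B.1 gives error $\lesssim\rho\ell+\xi\lesssim\delta$. So assume $\ell\ge8m$.

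**Step 1: removing large shifts.** Let $R$ be $I\cup J$ extended by $\lfloor\ell/2\rfloor$ periods on each side, so that $|R|\le5\ell$. Let $F$ be the window formed by the $\lfloor\ell/2\rfloor$ periods just before $R$ and those just after it. Let $B\asymp\sqrt\Gamma$ be the clipping level for $F$, and $\hat c$ the estimate from Lemma B.1. Retain the donors with $|x_i(F)-\lambda_i^\top\hat c|\le B$.

With high probability, all donors not touching $F$ are retained, and these number at least $(1-\kappa/4)N$. Moreover, every retained donor with $L_i\in R$ has $|\omega_i|\le2B$. Condition on the data in $F$, which are independent of the errors in $R$, and form cells from the retained donors.

**Step 2: the estimator.** An *explanation* $(v,r)$ consists of a latent path $v$ on $R$ and single shifts $r_i^t=\omega_i'\mathbf 1\{t\ge L_i'\}$ for the retained donors. We require $|\omega_i'|\le2B$ and at most $\rho N$ onsets in each period of $R$. The truth is an explanation once shifts outside $R$ are dropped, which changes no contrast within $R$.

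For a pair $W$ of intervals in $R$, write $\hat x_i(W)=\lambda_i^\top v(W)+r_i(W)$. Let $\nu(W)=\sqrt{\ell/n}$, where $n$ is the length of the shorter interval. An explanation *passes* if, in every cell,
$$|\langle x_i(W)-\hat x_i(W)\rangle|\le C\xi\,\nu(W)\quad\text{for all pairs }W,\tag{5}$$
and
$$\Big|\Big\langle\prod_{j=1}^3\big(x_i(W_j)-\lambda_i^\top c_j\big)-\prod_{j=1}^3\big(\hat x_i(W_j)-\lambda_i^\top c_j\big)\Big\rangle\Big|\le\frac{C\Gamma^C}{\sqrt N}\prod_{j=1}^3\big(\nu(W_j)+\|c_j-v(W_j)\|\big)\tag{6}$$
for all $c_1,c_2,c_3$ and all windows $W_1,W_2,W_3$ whose six intervals are pairwise disjoint. We output $v(J)-v(I)$ from any passing explanation.

The truth passes with high probability. For (5), this is a sub-Gaussian tail bound. For (6), expand the difference as a polynomial in the coordinates of the vectors $u(W_j)-c_j$. Each coefficient averages, over donors, products of one to three independent centred errors $\epsilon_i(W_j)$, multiplied by deterministic factors $\lesssim1$. The Marcinkiewicz–Zygmund inequality, with moment order $C\Gamma$, bounds such an average by $C\Gamma^CN^{-1/2}$ times the corresponding $\nu(W_j)$. A union bound over windows gives (6).

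It remains to show that any two passing explanations $(u,s)$ and $(v,r)$ are close. This part is deterministic. Let $(\omega_i,L_i)$ and $(\omega_i',L_i')$ describe their shifts, and put $e=u-v$.

**Step 3: choosing a region.** Call an interval *admissible* if its length is at least $\delta^2\ell/(8B^2)$. Both $I$ and $J$ are admissible. For each cell, let $\beta^t=\langle r_i^t-s_i^t\rangle$. Pairs of admissible intervals have $\nu\lesssim1/\delta$, so (5) gives
$$|\langle\lambda_i\rangle^\top e(W)-\beta(W)|\lesssim\delta.\tag{7}$$
For an interval $Q\subseteq R$, let $D(Q)$ be the maximum of $\|e(W)\|$ over pairs of admissible intervals in $Q$. For each cell, put
$$V(Q)=\big\langle\omega_i^2\mathbf 1\{L_i\in Q\}+\omega_i'^2\mathbf 1\{L_i'\in Q\}\big\rangle\le8B^2 .$$
By (A) and (7), $D(R)\lesssim1$. By staggering and Cauchy–Schwarz, the oscillation of $\beta$ on an interval $S\subseteq R$ satisfies
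$$\operatorname{osc}_S\beta\le\min\Big\{\sqrt{2\rho|S|V(S)/c_1},\ 4B\rho|S|/c_1\Big\}.\tag{8}$$

Put $k=\lfloor\ell/(4m)\rfloor$. Starting from $I\cup J$, form $m$ nested extensions inside $R$, each adding $2k$ periods on both sides. Along this chain, $D(\cdot)+\delta$ and each cell's $V(\cdot)+\delta^2$ are non-decreasing and lie between $N^{-1/3}$ and $C\Gamma^C$. Each can more than double only $O(\Gamma)$ times, and there are at most $n_0$ cells. For a suitable $m=\lceil C\Gamma\rceil$, there are thus consecutive intervals $Q\subset Q^+$ between which none of them more than doubles.

Write $D=D(Q)$. Suppose, for a contradiction, that $D\ge\Gamma^{C_2}\delta$ for a large constant $C_2$. No implied constant below depends on $C_2$. Note that $D(Q^+)\le3D$.

**Step 4: choosing a time scale.** Apply (A) to a pair attaining $D$, and work in the resulting cell. Write $V=V(Q)$ and $f=10\rho\ell/c_1$, which is small. By (7) and (8),
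$$\kappa_1D/2\le\operatorname{osc}_Q\beta\le\sqrt{fV}.\tag{9}$$
Hence $V\ge8m\delta^2$, and so $V(Q^+)\le3V$.

Set $n=\lceil\delta^2\ell/V\rceil$. Then $n\le k$, and intervals of length $n$ are admissible. On any $2n$ consecutive periods of $Q$, the oscillation of $\beta$ is $\lesssim\delta$. This follows from the first bound in (8) if $n\ge2$, and from the second if $n=1$.

Tile the stretch between a minimiser and a maximiser of $\beta$ on $Q$ by intervals of length $n$. The tile averages move by $\kappa_1D/2$, up to an error $\lesssim\delta$, in steps $\lesssim\delta$. The greedy construction of Lemma C.1 therefore gives two windows, each a pair of tiles, with these properties:

- Their $\beta$-contrasts have the same sign and magnitude at least $\kappa_1D/6$.
- Their *padded hulls*, obtained by adding one tile on each side, are disjoint and lie in $Q$.

By (7) and the diameter bound, the numbers $\lambda_i^\top e(\cdot)$ have one common sign and magnitude at least $\kappa_1D/8$, across both windows and all donors in the cell.

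Exchanging the two explanations if necessary, assume $\langle\omega_i^2\mathbf 1\{L_i\in Q\}\rangle\ge V/2$. One of the padded hulls carries at most half of this average. Call its window $W$, and the other window $W'$. Define three more windows:

- $W_-$ runs from the $n$ periods just before $Q$ to the tile just before the hull of $W$.
- $W_+$ runs from the tile just after the hull of $W$ to the $n$ periods just after $Q$.
- $H$ runs from the first $k$ periods of $Q^+$ to its last $k$ periods.

For a window $Z$, put $G(Z)=\langle s_i(Z)s_i(H)\rangle$. Every contrast of a single shift over a window lies between $0$ and $\omega_i$, so all terms of $G(Z)$ are non-negative. A donor with onset in $Q$, outside the padded hull of $W$, has $s_i(H)=\omega_i$ and either $s_i(W_-)=\omega_i$ or $s_i(W_+)=\omega_i$. Hence
$$G(W_-)+G(W_+)\ge V/4.\tag{10}$$

**Step 5: the third-order constraint.** Let $Z\in\{W',W_-,W_+\}$. Its hull is disjoint from that of $W$, so
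$$r_i(W)r_i(Z)=s_i(W)s_i(Z)=0 .$$
Apply (6) to both explanations, with windows $(W,Z,H)$ and centres $(v(W),v(Z),u(H))$. The data terms coincide, and the fitted product for $(v,r)$ vanishes.

We have $\nu(W),\nu(Z)\le\sqrt V/\delta$, $\nu(H)\lesssim1$ and $D(Q^+)\lesssim1$. Writing $d_i=\lambda_i^\top e(W)$ and $d_i'=\lambda_i^\top e(Z)$, we obtain
$$\big|\big\langle(s_i(W)+d_i)(s_i(Z)+d_i')\,s_i(H)\big\rangle\big|\lesssim N^{-1/2}V/\delta^2\le\delta V .$$
By Cauchy–Schwarz and (9),
$$|\langle d_id_i's_i(H)\rangle|\le9D^2\sqrt{3fV}\le CfDV .$$
Therefore
$$\big|\langle d_i\,s_i(Z)s_i(H)\rangle+\langle d_i'\,s_i(W)s_i(H)\rangle\big|\le E,\qquad E:=C\Gamma^C\delta V+CfDV .$$

For $Z=W'$ the two averages have the same sign, so $(\kappa_1D/8)\,G(W)\le E$. For $Z=W_\pm$ we then get
$$(\kappa_1D/8)\,G(W_\pm)\le E+3D\,G(W)\le CE .$$
Adding these two bounds and using (10) gives
$$DV\le C\Gamma^C\delta V+CfDV .$$
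For $c_0$ small we have $Cf\le1/2$, and so $D\lesssim\delta$. This contradicts the assumption in Step 3 once $C_2$ is large enough. Thus $\|e(J)-e(I)\|\le D\lesssim\delta$. ∎

**Completing the upper bound.** Let $\ell_*$ be the largest power of two not exceeding $c_0/\rho$. Split the final $\ell_*$ periods into blocks of lengths $\ell_*/2,\dots,2,1,1$. Cover the earlier periods by blocks of length $\ell_*$, extending into $t\le0$.

For the long blocks, Lemma D.1 supplies pilots with $\Delta\lesssim\sigma\delta/\sqrt{\ell_*}$. Lemma C.1 then estimates all their latent averages to the same order.

Reach the short blocks by adding successive estimates from Lemma D.1, using Lemma B.1 for the last pair. A short block of length $\ell$ has error $\lesssim\sigma\delta/\sqrt\ell$ and weight $\ell/T$ in $\theta$. Together the short blocks contribute $\lesssim\sigma\delta\sqrt{\ell_*}/T\le\sigma\delta/\sqrt{\ell_*}$.

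Finally, $\ell_*\ge c_0/(2\rho)$ and $\delta\le2N^{-1/6}$. ∎

## E Lower Bounds

Fix $\ell\le T$ and $h>0$, and let $F^t=\min(t/\ell,1)$. Define two priors, indexed by $\pm$. Under each, the lags $L_i$ are i.i.d. uniform on $\{1,\dots,\ell\}$, the errors are $\mathcal N(0,\sigma^2)$, and
$$u^t=\mp hF^t\lambda_0,\qquad s_i^t=\pm h\,(\lambda_i^\top\lambda_0)\mathbf 1\{t\ge L_i\},\qquad \tau^t=-\lambda_0^\top u^t .$$
The target has the same law under both priors. The two values of $\theta$ differ by at least $h$.

In units of $\sigma$, donor $i$ has a Gaussian mixture law with random mean $\pm\mu$, where
$$\mu^t=(h/\sigma)(\lambda_i^\top\lambda_0)\big(\mathbf 1\{t\ge L_i\}-F^t\big).$$
Thus $\mathbb E\mu=0$ and $\|\mu\|\le\zeta:=h\sqrt\ell/\sigma$.

Let $p_\pm$ be the two densities relative to the standard Gaussian measure $\phi$. Jensen's inequality gives $p_-\ge e^{-\zeta^2/2}$. With $\mu'$ an independent copy of $\mu$, and $\zeta\le1$,
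$$\chi^2(p_+\|p_-)\le e^{\zeta^2/2}\!\int(p_+-p_-)^2d\phi=4e^{\zeta^2/2}\,\mathbb E\sinh(\mu^\top\mu')\le2\zeta^6 .$$
The last step uses $\mathbb E\,\mu^\top\mu'=0$ and $|\sinh z-z|\le|z|^3/5$ for $|z|\le1$.

The donors are independent. If $\zeta\le N^{-1/6}/3$, the two joint laws are therefore within total variation distance $1/30$. Any estimator then errs by at least $h/2$, with probability at least $29/60$, under one of the priors.

**Theorem 3.2.** Take $\ell=\lceil2/\rho\rceil$ and $h=\sigma N^{-1/6}/(3\sqrt\ell)\ge\sigma\sqrt\rho\,N^{-1/6}/6$. By Chernoff's bound, $\rho$-staggering fails with probability at most $\ell e^{-\rho N/6}\le1/30$. Discarding that event leaves an error probability above $1/3$.

**Theorem 3.4.** Take the stated $\ell$ and $h=a\sqrt\ell$. Condition (1) holds because $\min(1,z)\le\sqrt z$. If $\ell=1$, then $\mu=0$ and the two laws coincide. Otherwise $\zeta=a\ell/\sigma\le N^{-1/6}/3$. In both cases $\ell\ge\max\{1,\sigma N^{-1/6}/(6a)\}$, so
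$$h/2\ge\big(a+\sqrt{a\sigma}\,N^{-1/12}\big)/12 .$$
This completes both lower bounds. ∎
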